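# Idiosyncratic choice bias in fast decisions vanishes in large noisy networks with fixed in-degrees

Claude

*Autonomous unpublished manuscript*

**People who face two equivalent options often have a personal favorite. Lebovich and colleagues traced such biases to frozen randomness in competing neuronal populations and concluded that they are almost unavoidable, however large the number $N$ of neurons. Here we ask how much bias random wiring forces by itself. We consider discrete-time recurrent networks of intrinsically noisy neurons, divided into a fixed number of cell types of comparable size. A neuron's type fixes its parameters and the number of inputs it receives from each type, but its presynaptic partners are random. For trials of fixed duration, we prove that choice probabilities differ between individuals by $O(N^{-1/2})$. This holds for every such neuron model and every readout of the spikes that is common to all individuals. An explicit competitive network, with irregular firing and approximately log-normal rates, shows that the bound cannot be improved. With a drift diffusion readout, short loops leave a bias of order $N^{-1/2}$, and deleting one synapse in a small random fraction $p$ of the neurons restores a bias of order $\sqrt p$. With a small fixed threshold, the intact network makes asymptotically unbiased winner-take-all decisions while resolving stimuli of order $N^{-1/2}$. The shortest trial in which some readout of this network can be substantially biased has duration of order $\log N$.**

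*… les effets produits peuvent être plus symétriques que les causes.* [Effects can be more symmetric than their causes.]

Pierre Curie (1859–1906), Sur la symétrie dans les phénomènes physiques

An idiosyncratic choice bias (ICB) is an individual's preference between alternatives that the population treats alike. Lebovich et al.[1] measured large ICBs in a perceptual task and a motor task, and later work found that ICBs can persist for months[2].

Their explanation compares two small quantities. Frozen heterogeneity separates the mean rates of two competing populations by order $N^{-1/2}$. Trial-to-trial noise has the same order, so the bias survives as $N\to\infty$. They derived this for independent Poisson neurons, and found substantial biases in simulations of a recurrent network with Erdős–Rényi connectivity. Since cortical neurons fire irregularly and at diverse rates, they inferred that nearly every cortical decision should show an ICB.

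Erdős–Rényi wiring randomizes both how many inputs a neuron receives and which neurons supply them. Another standard wiring fixes the numbers and randomizes only the identities. Mean-field theory then gives all neurons of a type the same limiting rate[3,4]. This does not settle the question of bias. A decision amplifies differences that vanish in the mean-field limit, and a readout can use correlations, which differ at order one between individuals for connected pairs of neurons.

We show that, for noisy neurons and trials of fixed duration, no common readout can turn these differences into a substantial bias. We then construct a network for which the bound has the right order in network size and in added heterogeneity, and the right range in trial duration.

## Results

**Networks and readouts**

A trial consists of $T$ time bins. A spike train is an element $y\in\{0,1\}^T$, and the raster $x=(x_1,\dots,x_N)$ lists the trains of all neurons. The neurons are divided into $M$ prescribed types, each with at least $n$ members.

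A type specifies a number $K$ of incoming synapses, the presynaptic type of each synapse, and a distribution for a frozen parameter $\theta$. Every neuron draws its *row* $r=(\theta,j_1,\dots,j_K)$, where the source $j_k$ is uniform in the prescribed type. All draws are independent, so repeated contacts and self-contacts are allowed. An *individual* $G$ is the list of all rows.

Given the past, neurons spike independently. The probability of a spike is an arbitrary function of time, the neuron's type, $\theta$, its own past, the past of its $K$ inputs, and the past raster. The last argument allows any global feedback that is common to a type. We assume only that this probability lies in $[\delta,1-\delta]$ for some $\delta>0$. Multiplying over bins gives the probability $\kappa_\theta(y\mid z_1,\dots,z_K;x)$ of an output train $y$, given input trains $z_k$ and raster $x$. For example, a discrete-time integrate-and-fire neuron with independent Gaussian voltage noise has this form once its voltage is averaged out, with $\delta$ depending on $T$ and on its parameters.

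A *readout* is any function $c(x)\in[-1,1]$ that does not depend on $G$. It gives the mean response, with 'Up' coded as $1$ and 'Down' as $-1$. Writing $\mathbb E_G$ for the average over trials, we set
$$\beta(G)=\mathbb E_G\,c(x).$$
In a symmetric task, $\beta$ averages to zero over individuals and is the ICB.

Two numbers summarize the neuron model. Let $\ell_k$ be the largest total-variation change in $\kappa_\theta$ that can be produced by changing $z_k$ alone. Let $\operatorname{dist}(\theta,\theta')$ be the largest total-variation distance between $\kappa_\theta$ and $\kappa_{\theta'}$ at equal arguments. With $\theta,\theta'$ independent draws, put
$$\Gamma=\max_{\text{types}}\sum_k\ell_k^2,\qquad \eta=\max_{\text{types}}\tfrac12\,\mathbb E\operatorname{dist}(\theta,\theta')^2 .$$
Thus $\eta$ measures heterogeneity *within* a type, including random thresholds, random weights and randomly absent synapses. If only the identities of the sources are random, then $\eta=0$.

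**Choice bias for an arbitrary readout**

**Theorem 1.** *For every network as above and every readout, the standard deviation of $\beta$ across individuals satisfies*
$$\operatorname{sd}(\beta)\le 8\,(2/\delta)^{2T}\Big(\sum_{t=0}^{T-1}\Gamma^{t/2}\Big)\sqrt M\,\Big(\sqrt\eta+\frac1{\sqrt n}\Big).\tag{1}$$

Suppose that $\eta=0$, that $\delta$, $M$ and the in-degrees are fixed, and that $n$ is proportional to $N$. Since $\ell_k\le1$, the bound is at most $e^{CT}/\sqrt N$. It is $O(N^{-1/2})$ at fixed duration, and tends to zero for durations up to a small multiple of $\log N$. The readout may know the label of every neuron and combine spikes in any way. In particular, the theorem covers the probability of any event involving the choice and the decision time.

The coupling need not be weak, and the in-degree does not appear explicitly in Eq. 1. Suppose that the spike probability is $\delta+(1-2\delta)\sigma(I)$, where $\sigma$ is the logistic function, and that synapse $k$ can change the current $I$ by at most $J_k$. Changing that input costs relative entropy at most $J_k^2/8$ per bin, so Pinsker's inequality gives $\Gamma\le (T/16)\sum_kJ_k^2$. For the synapses $J_k=O(K^{-1/2})$ of balanced networks[5], the bound is therefore uniform in $K$.

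The reason for the theorem is that a bounded readout cannot be sensitive to many neurons, or to many pairs of neurons. Clamping a typical neuron changes its mean by $O(N^{-1/2})$, and the interaction between two typical clamps is $O(N^{-1})$. We show that, when $\eta=0$, the effect of moving a synapse is of the second size. Adding variances over the $N$ rows gives $O(N^{-1})$.

**Choice bias with a drift diffusion readout**

We now construct a network that attains the bound. Fix gains $w_1,\dots,w_L\in(0,1]$ with mean $\bar w$, an offset $h<0$, and a coupling $g>(2\bar w\sigma'(h))^{-2}$. Each of two populations, $U$ and $D$, has $L$ classes of $n=N/(2L)$ neurons, giving $2L$ types. Every neuron receives $K/(2L)$ synapses from each type, where $K$ is a sufficiently large fixed multiple of $2L$. In bins $t\ge2$, a neuron of class $a$ spikes with probability
$$w_a\,\sigma\Big(h\pm\frac{s}{\sqrt N}+\frac gK\,(S_{\rm own}-S_{\rm other})\Big).\tag{2}$$
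Here $S_{\rm own}$ and $S_{\rm other}$ count the spikes that it received in the previous bin from its own and the other population. The stimulus $s$ enters with a plus sign in $U$ and a minus sign in $D$. In the first bin the probability is $w_au^*$, where $u^*$ is the symmetric mean-field fixed point (Materials and Methods).

At $s=0$ and fixed $T$, all but an expected $O(1)$ neurons have no repeated neuron among their ancestors to depth $T$. Such a neuron fires independently in different bins, at rate $w_au^*$, because different bins depend on disjoint sources of noise. Taking the gains proportional to log-normal quantiles thus gives Poisson-like firing and an approximately log-normal rate histogram. The two populations are wired independently.

The *drift diffusion readout* accumulates the spike count of $U$ minus that of $D$ until it reaches $\pm\vartheta\sqrt N$, as in ref. 1. If neither bound is reached by bin $T$, it returns the sign of the accumulated difference.

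**Theorem 2.** *Use this network and readout, with $\vartheta>0$ and $T\ge3$ fixed. There is a constant $C$ such that the following hold.*

*(a) For each $s$, $\beta$ converges in probability as $N\to\infty$ to a nonrandom limit, which is odd and strictly increasing in $s$.*

*(b) At $s=0$, for all large $N$,*
$$\frac1{CN}\le\mathbb E\beta^2\le\frac CN .$$

*(c) Suppose instead that each neuron independently, with probability $p$, lacks its first synapse from class 1 of its own population. At $s=0$, for every sufficiently small $p>0$,*
$$\frac pC\le\liminf_{N\to\infty}\mathbb E\beta^2\le\limsup_{N\to\infty}\mathbb E\beta^2\le Cp .$$

By (a), individuals share one limiting psychometric curve on the stimulus scale $N^{-1/2}$, the scale resolved by the Poisson model of ref. 1. Parts (b) and (c) show that both terms in Eq. 1 are needed. The residual bias in (b) arises because an individual contains a few neurons with two inputs that share a source. These neurons fire slightly faster than the rest of their type, and their numbers in $U$ and $D$ need not agree.

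**Choice bias in a winner-take-all decision**

The recurrent model of ref. 1 waits until the populations differ macroscopically. To study this criterion, let $\nu_U(t)$ and $\nu_D(t)$ be the population spike counts in bin $t$. The *winner-take-all readout* has no deadline. It chooses the more active population when $|\nu_U-\nu_D|/(\nu_U+\nu_D)$ first reaches $\phi$, and returns $0$ if this never happens.

**Theorem 3.** *For the network of Eq. 2 there are $\phi_0,k>0$ with the following property. For every fixed $\phi\in(0,\phi_0)$ and every $s$, the winner-take-all readout decides within $O(\log N)$ bins with probability tending to one, and*
$$\beta\to\operatorname{erf}(ks)\quad\text{in probability}.$$

At $s=0$, a typical individual therefore breaks the symmetry on nearly every trial, and chooses each alternative with probability tending to $1/2$. No reward, adaptation or trial history is involved.

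**Choice bias in long trials**

The restriction on duration in Theorem 1 cannot be removed.

**Theorem 4.** *For the network of Eq. 2 at $s=0$ there are $C_1,C_2>0$ such that the following hold. If $T\le C_1\log N$, then $\operatorname{sd}(\beta)\to0$ uniformly over readouts. If $T\ge C_2\log N$, there is a readout, antisymmetric under exchange of $U$ and $D$, for which $|\beta|\to1$ in probability.*

## Discussion

Random wiring, irregular firing, diverse rates and winner-take-all competition can all be present in a network whose ICB vanishes. These ingredients therefore do not imply a bias of order one. When only the identities of presynaptic partners are random, the largest possible order of the bias in our class of networks, at fixed duration, is exactly $N^{-1/2}$.

**Which heterogeneity matters**

Differences between types of prescribed sizes produce no substantial ICB, however much they broaden the rate histogram. Random differences within a type can produce one, even if they amount to a single missing synapse in a small fraction of the neurons. Both models of ref. 1 contain differences of the second kind. So, presumably, does the cortex, where in-degrees vary considerably[6]. Our results are thus compatible with the proposed explanation of the experiments, and identify an assumption that it needs.

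**Relation to earlier work**

Tree recursions describe the limiting activity of diluted networks[7,8], and the effect of random in-degrees on mean-field variances is known[4]. Those results concern local or population-averaged quantities. Theorem 1 concerns every function of the raster, and we know of no earlier bound of this kind.

There are analogues at equilibrium. The two phases of Sly's random bipartite hard-core construction have nearly equal weights[9], and short cycles govern residual fluctuations on random regular graphs[10]. Our proofs use the Efron–Stein inequality[11], the cavity idea of removing one neuron[12], and the reduction of disorder-averaged dynamics to an empirical measure[13]. Theorem 4 uses the known principle that a sparse graph can be learned from its dynamics in logarithmic time[14].

**Scope of the results**

The constant in Eq. 1 grows at least exponentially with $T$. The theorem is a scaling law and gives no useful numerical bound for the 40,000 neurons simulated in ref. 1. It also requires intrinsic noise, which those simulated neurons lack. Frozen randomness in the readout weights[15] is a separate source of individual differences and is not bounded here. Finally, Theorems 2–4 concern the specific network of Eq. 2, whose couplings are of order $1/K$ and summarize excitation and inhibition without separate interneurons.

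## Materials and Methods

We use the Efron–Stein inequality in the following form. The variance of a function of independent variables is at most the sum, over these variables, of its expected variance when only that variable is varied.

**Clamping one or two neurons**

For a row $r$, write $\kappa_r(y;x)=\kappa_\theta(y\mid x_{j_1},\dots,x_{j_K};x)$. Let $\kappa_i(x)=\kappa_{r_i}(x_i;x)$, so that the raster has probability $\prod_i\kappa_i(x)$. Define
$$A_i(y)=\frac{\mathbf 1\{x_i=y\}}{\kappa_i(x)}-1,\qquad R=2(2/\delta)^T .$$

**Lemma 1.** *For every $G$ and all functions $f_y,f_{yz}$ of the raster bounded in absolute value by one,*
$$\sum_i\Big(\sum_y\mathbb E_G[f_yA_i(y)]\Big)^2\le R^2,\qquad \sum_{i\ne j}\Big(\sum_{y,z}\mathbb E_G[f_{yz}A_i(y)A_j(z)]\Big)^2\le2R^4 .$$

*Proof.* Fix $y,z$. Restricting the indicator and the product $\kappa_i$ to the first $t$ bins turns $1+A_i(y)$ into a martingale that starts at $1$ and lies in $[0,\delta^{-t}]$. Its increments $X_i(t)$ satisfy $|X_i(t)|\le\delta^{-t}$ and sum to $A_i(y)$. Define $X'_j(t)$ likewise from $z$. Given the past, the increments are centered, and those of different neurons are independent. Hence, for real coefficients,
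$$\mathbb E_G\Big(\sum_i\alpha_iX_i(t)\Big)^2\le\delta^{-2t}\sum_i\alpha_i^2,\qquad \mathbb E_G\Big(\sum_{i\ne j}\alpha_{ij}X_i(t)X'_j(t')\Big)^2\le2\delta^{-2t-2t'}\sum_{i\ne j}\alpha_{ij}^2 .$$
For the second bound with $t\ne t'$, condition on the past of the later bin and use the first bound twice. For $t=t'$, the pair $(i,j)$ is correlated only with itself and with $(j,i)$.

Put $B=2\delta^{-T}\ge\sum_{t=1}^T\delta^{-t}$. Summing over bins bounds the $L^2$ norms of $\sum\alpha_iA_i(y)$ and $\sum\alpha_{ij}A_i(y)A_j(z)$ by $B\|\alpha\|_2$ and $\sqrt2B^2\|\alpha\|_2$. By Cauchy–Schwarz and duality, the arrays $\mathbb E_G[f_yA_i(y)]$ and $\mathbb E_G[f_{yz}A_i(y)A_j(z)]$ have Euclidean norms at most $B$ and $\sqrt2B^2$. The triangle inequality over the $2^T$ values of each train completes the proof. ∎

**Proof of Theorem 1**

For a function $f(y;x)$ define the linear functional
$$H_i^G[f]=\sum_y\mathbb E_G[c(x)f(y;x)A_i(y)] .$$
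Let $G^{j,r}$ be $G$ with row $j$ replaced by $r$. Its raster law has density $\kappa_r(x_j;x)/\kappa_j(x)$ relative to that of $G$. Thus, for any function $F$,
$$\mathbb E_{G^{j,r}}F(x_j;x)=\sum_z\mathbb E_G\big[F(z;x)\,\kappa_r(z;x)\,(1+A_j(z))\big].\tag{3}$$
In particular, $\beta(G^{i,r})=\beta(G)+H_i^G[\kappa_r]$.

Call $q(y\mid z;x)$ a *relay of depth $t$* if:

- it is a probability distribution in $y$;
- it depends on $z$ only through the first $t$ bins;
- for each $t'$, the law of the first $t'$ bins of $y$ depends on $z$ only through earlier bins.

The last property lets us factor $q$ over bins. Summing from the last bin to the first then gives
$$\sum_yq(y\mid y;x)=1.\tag{4}$$
Write $\omega(q)=\max|q(y\mid z;x)-q(y\mid z';x)|$ and $q_j(y;x)=q(y\mid x_j;x)$. Let $V_t$ be the least constant such that
$$\mathbb E\sum_i\operatorname{Var}_jH_i^G[q_j]\le V_t^2\,\omega(q)^2$$
for every relay of depth $t$, with $j$ uniform in any one type. The outer expectation is over $G$. Clearly $V_0=0$.

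Fix a relay $q$ of depth $t\ge1$ and a type $b$, and write $\omega=\omega(q)$. Let $r$ be a fresh row of type $b$, independent of $G$, and put
$$\hat q_r(y;x)=\sum_zq(y\mid z;x)\kappa_r(z;x).$$
This describes the relay driven by an auxiliary neuron that is not part of the raster.

*Step 1: varying the auxiliary row.* Fix all coordinates of $r$ except $j_k$. As a function of the $k$th input train, $\hat q_r$ is a relay of depth $t-1$ with oscillation at most $\ell_k\omega$. Changing $\theta$ to $\theta'$ changes $\hat q_r$ by at most $\omega\operatorname{dist}(\theta,\theta')$. Apply Efron–Stein to $r$, using the definition of $V_{t-1}$ for the sources and Lemma 1 for $\theta$. This gives
$$\mathbb E\sum_i\operatorname{Var}_rH_i^G[\hat q_r]\le(\Gamma V_{t-1}^2+R^2\eta)\,\omega^2.\tag{5}$$
Similarly, $\kappa_r$ is a relay of depth $T-1$ in its $k$th input, with oscillation at most $\ell_k$. Therefore
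$$\mathbb E\sum_i\operatorname{Var}_rH_i^G[\kappa_r]\le\Gamma V_{T-1}^2+R^2\eta.\tag{6}$$

*Step 2: replacing a real source by an auxiliary one.* Let $\bar q=\mathbb E_r\hat q_r$ and $f(y\mid z;x)=q(y\mid z;x)-\bar q(y;x)$. Since $\bar q$ is an average of $q$ over $z$, we have $|f|\le\omega$. Define $f_j=q_j-\bar q$. For each $j$ of type $b$, the individual $G^{j,r}$ has the same law as $G$. Hence, with $j$ uniform in $b$,
$$\mathbb E\sum_i\operatorname{Var}_jH_i^G[q_j]\le\mathbb E\,\mathbb E_j\sum_iH_i^G[f_j]^2=\mathbb E\,\mathbb E_{j,r}\sum_iH_i^{G^{j,r}}[f_j]^2.\tag{7}$$
For $i\ne j$, replacing row $j$ leaves the function $A_i$ unchanged, so Eq. 3 gives
$$H_i^{G^{j,r}}[f_j]=H_i^G[\hat q_r-\bar q]+\sum_{y,z}\mathbb E_G\big[c(x)f(y\mid z;x)\kappa_r(z;x)A_i(y)A_j(z)\big].$$
After squaring, summing over $i$ and averaging, the first term is bounded by Eq. 5. By Lemma 1, the second is bounded by $2R^4\omega^2/n$.

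For $i=j$, put $f^\circ(y;x)=f(y\mid y;x)$. Both $f_j$ and $f^\circ$ sum to zero over $y$, the latter by Eq. 4. It follows that
$$H_j^G[f_j]=\mathbb E_G\big[c(x)f(x_j\mid x_j;x)/\kappa_j(x)\big]=H_j^G[f^\circ].$$
As $f^\circ$ does not depend on $j$, Lemma 1 shows that the diagonal terms contribute at most $R^2\omega^2/n$ to the middle expression in Eq. 7, and hence to the last.

Minkowski's inequality and $\sqrt2R^2+R\le2R^2$ now yield
$$V_t\le\sqrt\Gamma\,V_{t-1}+R\sqrt\eta+2R^2/\sqrt n.\tag{8}$$

*Step 3: summing over rows.* Apply Efron–Stein to the rows of $G$, and use Eq. 6 once for each type. This gives $\operatorname{Var}\beta\le M(\Gamma V_{T-1}^2+R^2\eta)$. Iterating Eq. 8,
$$\operatorname{sd}(\beta)\le\sqrt M\,\big(R\sqrt\eta+2R^2/\sqrt n\big)\sum_{t=0}^{T-1}\Gamma^{t/2},$$
which implies Eq. 1. ∎

**The competitive network**

From now on $C$ denotes constants independent of $N$.

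*Parameters.* Given rates $m=(m_b)$ for the $2L$ types, let $\Phi_U(m)$ and $\Phi_D(m)$ be the expectations of the factor $\sigma(\cdot)$ in Eq. 2 when the inputs spike independently at those rates. Let $P(u,u')$ be $\Phi_U$ at $s=0$, with rates $w_au$ in $U$ and $w_au'$ in $D$. By continuity there is a solution $u^*\in(0,1)$ of $P(u^*,u^*)=u^*$.

At this point, let $F_1$ be the mean effect on a class-1 neuron's spike probability of a spike at one input from its own type. Let $F_2$ be the mixed second difference for two such inputs. As $K\to\infty$ the argument of $\sigma$ concentrates at $h$, so
$$\partial_1P,\;-\partial_2P\to\tfrac12g\bar w\sigma'(h),\qquad KF_1\to w_1g\sigma'(h),\qquad K^2F_2\to w_1g^2\sigma''(h)>0 .$$
Set $\lambda=\partial_1P-\partial_2P$ and $\Lambda=g/4$. The assumption on $g$ allows us to fix $K\ge4L$ so large that
$$\lambda>\sqrt\Lambda>1,\qquad|\partial_1P+\partial_2P|<\tfrac14,\qquad F_1,F_2>0.\tag{9}$$

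*Fluctuations at fixed duration.* Allow deletions with probability $p\ge0$. Let $\mu=(\mu_b)$ be the empirical distributions of spike trains in the types. Let $\Psi_b(\mu)$ be the output law of a type-$b$ neuron whose input trains are drawn independently from $\mu$, averaged over its deletion. The law of the first $t$ output bins depends only on the first $t-1$ input bins. At $s=0$, the $T$th iterate of $\Psi$ is therefore constant, and its value $\mu^*$ is the unique fixed point. All its entries are at least $\delta^T$. Put $\varepsilon_b=\sqrt n(\mu_b-\Psi_b(\mu))$ and $\varepsilon_b[f]=\sum_y\varepsilon_b(y)f(y)$.

**Lemma 2.** *Fix $s,p,T$ and average over individuals and trials. Then $\sqrt n(\mu-\mu^*)$ is tight and $\mathbb E|\varepsilon|^2$ is bounded. The fields $\varepsilon_b$ converge in law to independent centered Gaussian fields $\varepsilon^\infty_b$ with $\operatorname{Cov}(\varepsilon^\infty_b[f],\varepsilon^\infty_b[f'])=\operatorname{Cov}_{\mu_b^*}(f,f')$.*

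*Proof.* Since rows are independent, a raster has averaged probability $\prod_b\prod_{i\in b}\Psi_b(\mu)(x_i)$. The probability of a value $\mu$ is thus the product of the multinomial probabilities of the counts $n\mu_b$ under the laws $\Psi_b(\mu)$.

At $s=0$, differentiating the constant iterate shows that the derivative of $\Psi$ at $\mu^*$ is nilpotent. The map $\mu\mapsto\mu-\Psi(\mu)$ therefore has Jacobian determinant one at its only zero. The stimulus changes $\Psi$ smoothly by $O(n^{-1/2})$, so $|\varepsilon|\ge\sqrt n|\mu-\mu^*|/C-C$.

By Pinsker's inequality the multinomial probability is at most $e^{-|\varepsilon|^2/C}$. The polynomially many values outside a fixed neighborhood of $\mu^*$ thus have exponentially small total probability. Inside a small neighborhood, Stirling's formula supplies an additional factor $Cn^{-d/2}$, where $d=2L(2^T-1)$. This proves tightness and the moment bound.

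For bounded $\sqrt n(\mu-\mu^*)$, Stirling's formula makes the probability uniformly asymptotic to $n^{-d/2}$ times the stated Gaussian density at $\varepsilon$. A Riemann sum and the unit Jacobian give the limit. ∎

Now let $p=0$, and let $m_b(t)$ be the fraction of type $b$ that spikes in bin $t$. Define $u_U(1)=u_D(1)=u^*$, $u_U(t+1)=\Phi_U(m(t))$ and $u_D(t+1)=\Phi_D(m(t))$. Define errors by
$$m_{U,a}(t)=w_au_U(t)+e_{U,a}(t),$$
and likewise for $D$. Then $\sqrt n\,e_b(t)=\varepsilon_b[y(t)]$. Different bins are independent under $\mu^*$, so these variables converge to independent centered Gaussians $\xi_b(t)$. Their variance for class $a$ is $v_a=w_au^*(1-w_au^*)$.

Write $\Delta=u_U-u_D$ and $\zeta_a=\xi_{U,a}-\xi_{D,a}$. Linearizing $\Phi$ shows that $\sqrt n\,\Delta(t)\to W(t)$ and $\sqrt n(m_{U,a}-m_{D,a})(t)\to Y_a(t)$ in law, jointly with $\varepsilon$, where
$$Y_a(t)=w_aW(t)+\zeta_a(t),\qquad W(1)=0,\qquad W(t+1)=\lambda W(t)+\sum_a\gamma_a\zeta_a(t)+\gamma_0s.\tag{10}$$
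The constants $\gamma_0,\dots,\gamma_L$ are positive, because Eq. 2 increases with a population's own activity and stimulus and decreases with its rival's activity.

**Proof of Theorem 2**

At $s=0$, exchanging $U$ and $D$ gives $\mathbb E\beta=0$. The upper bounds follow from Theorem 1, with $\eta=0$ in (b) and $\eta\le p$ in (c).

The readout is an odd, nondecreasing function of the scaled rate differences, continuous outside finitely many hyperplanes. It therefore converges in law to the same function $c_\infty$ of the nondegenerate Gaussian vector $Y$. Increasing $s$ raises every $Y_a(t)$ with $t\ge2$, and changes the choice with positive probability. So $\mathbb Ec_\infty$ is odd and strictly increasing in $s$, and Theorem 1 gives (a).

Set $s=0$ and $b=(U,1)$. As a function of $\xi_b(t)$, the choice $c_\infty$ is nondecreasing. It passes from $-1$ to $1$ whenever no bound was reached before bin $t$, which has positive probability. Thus $\mathbb E[c_\infty\xi_b(t)]>0$. For any distribution $\pi$ on spike trains, Gaussian regression on the variables $\xi$ gives
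$$\mathbb E\big[c_\infty\,\varepsilon_b^\infty[\pi/\mu_b^*]\big]=\frac1{v_1}\sum_{t=1}^T\big(\mathbb E_\pi y(t)-w_1u^*\big)\,\mathbb E[c_\infty\xi_b(t)].\tag{11}$$
Both lower bounds will follow from $\mathbb E\beta^2\ge(\mathbb E[cZ])^2/\mathbb EZ^2$ for a suitable function $Z$ of $G$.

*Short loops.* Consider only synapses within type $b$. Let $Z$ count the quadruples of distinct neurons $(i,j,k,l)$ in which $j,k$ are the first two sources of $i$, and $l$ is the first source of both $j$ and $k$.

A given $i$ heads at most one such quadruple, and does so with probability at most $1/n$. Two given neurons both do so with probability $O(n^{-2})$. To see this, expose the four synapses of the first quadruple and the path $l'\to j'\to i'$ of the second. The second source of $i'$ is still uniform. Except with probability $O(1/n)$ its row is unexposed, and its first source then equals $l'$ with probability $1/n$. Hence $\mathbb EZ^2\le C$.

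Given the raster, the rows are independent, and row $i$ has density $\kappa_r(x_i;x)/\Psi_b(\mu)(x_i)$ relative to its original law. Let $\kappa^{(1)}$ and $\kappa^{(2)}$ be the output laws with the first one or two inputs from type $b$ specified and the others drawn from $\mu$. Define the probability distribution
$$\Pi(y_1,\dots,y_4)=\mu_b(y_4)\,\kappa^{(1)}(y_2\mid y_4)\,\kappa^{(1)}(y_3\mid y_4)\,\kappa^{(2)}(y_1\mid y_2,y_3).$$
Summing over quadruples, with an error $O(1/n)$ for coinciding indices, gives
$$\mathbb E[Z\mid x]=\sum_{y_1,\dots,y_4}\Pi(y_1,\dots,y_4)\prod_{j=1}^3\Big(1+\frac{\varepsilon_b(y_j)}{\sqrt n\,\Psi_b(\mu)(y_j)}\Big)+O(1/n).$$
The marginals of $y_2$ and $y_3$ are $\Psi_b(\mu)$, so their first-order terms vanish. Terms of higher order are $O(|\varepsilon|^2/n)$. Since $\mathbb Ec=0$, Lemma 2 shows that $\sqrt n\,\mathbb E[cZ]$ converges to Eq. 11, with $\pi$ the limiting marginal of $y_1$.

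Under the limiting $\Pi$, the bits $y_2(t)$ and $y_3(t)$ have mean $w_1u^*$. Their covariance is zero for $t=1$ and $F_1^2v_1$ for $t\ge2$. Consequently $\mathbb E_\pi y(t)-w_1u^*$ is zero for $t\le2$ and equals $F_2F_1^2v_1>0$ for $t\ge3$. The limit is positive, which proves (b).

*Deleted synapses.* Let $B_i$ indicate a deletion, and take $Z=\sum_{i\in b}(B_i-p)/\sqrt{np(1-p)}$, so that $\mathbb EZ^2=1$. If $\Psi_b^-$ is the output law given a deletion, then $\mathbb E[B_i\mid x]=p\,\Psi_b^-(\mu)(x_i)/\Psi_b(\mu)(x_i)$. Therefore
$$\mathbb E[Z\mid x]=\sqrt{p/(1-p)}\;\varepsilon_b[\Psi_b^-/\Psi_b].$$
By Lemma 2 and linearization, $\varepsilon$ and the scaled rate differences again have a joint Gaussian limit. Its covariance is continuous in $p$, and the rate differences remain nondegenerate for small $p$. Hence $\lim_N\mathbb E\big[c\,\varepsilon_b[\Psi_b^-/\Psi_b]\big]$ exists for small $p$ and is continuous at $p=0$. There it equals Eq. 11 with $\pi=\Psi_b^-(\mu^*)$. This value is strictly negative, since removing an excitatory input lowers the rate in every bin after the first. This proves (c). ∎

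**Proof of Theorem 3**

We show that the winner is determined, with high probability, after a bounded number of bins. This requires an error estimate that holds at all times.

**Lemma 3.** *For the network of Eq. 2, $\mathbb E\,e_b(t)^2\le C\Lambda^t/N$, with $C$ independent of $t$.*

*Proof.* The case $t=1$ is immediate. Generate spikes using independent uniform random numbers. Let $x^{(i)}$ be the raster obtained with the same numbers when neuron $i$ is silenced. Define $d_{ii}(t)=1$ and, for $j\ne i$,
$$d_{ij}(1)=0,\qquad d_{ij}(t+1)=\frac\Lambda K\sum_{\text{sources }j'\text{ of }j}d_{ij'}(t).$$
One input changes a spike probability by at most $\Lambda/K$. By induction, $d_{ij}(t)$ bounds the probability, given $G$, that $x_j(t)\ne x_j^{(i)}(t)$. It does not depend on row $i$. A second induction gives $\sum_id_{ij}(t)\le1+\dots+\Lambda^{t-1}\le C\Lambda^t$ for every $j$.

Take $b=(U,a)$; the case of $D$ is identical. Then $e_b(t)$ is the average over $k\in b$ of $\chi_k=x_k(t)-w_au_U(t)$. Let $\chi_k^{(i)}$ be the same quantity computed from $x^{(i)}$. For $k=i$, use in this definition the spike that $i$ would emit in response to $x^{(i)}(t-1)$.

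Row $i$ and the random numbers of neuron $i$ are independent of $x^{(i)}$, so $\mathbb E[\chi_i^{(i)}\mid x^{(i)}]=0$. For distinct $i,k\in b$ it follows that
$$|\mathbb E\chi_i\chi_k|\le\mathbb E|\chi_i-\chi_i^{(i)}|+\mathbb E|\chi_k-\chi_k^{(i)}|\le\mathbb E\,d_{ik}(t)+\frac Cn\sum_j\mathbb E\,d_{ij}(t-1).$$
The last step uses that $\Phi_U$ is Lipschitz, and that the sources of $i$ are uniform and independent of the numbers $d_{ij}$. The sum over $i\ne k$ is at most $Cn\Lambda^t$. Adding the diagonal terms and dividing by $n^2$ proves the lemma. ∎

The variables $u_U,u_D$ obey
$$(u_U,u_D)(t+1)=\big(P(u_U,u_D),P(u_D,u_U)\big)(t)+\rho(t),$$
where $\mathbb E\|\rho(t)\|_1\le C\Lambda^{t/2}/\sqrt N$ by Lemma 3. Put $S=(u_U+u_D)/2-u^*$ and choose $\lambda_1\in(\sqrt\Lambda,\lambda)$. By Eq. 9 and symmetry, there is $\Delta_0\in(0,u^*/2)$ with the following property. If $|\Delta|,|S|\le\Delta_0$, the update without $\rho$ multiplies $\Delta$ by at least $\lambda_1$ and returns $|S|\le\Delta_0/2$.

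Let $T_N=\lceil\log N/(2\log\lambda_1)\rceil$ and fix $t_0\ge2$. Since $\Lambda^{T_N/2}=o(\sqrt N)$, all errors $e_b(t)$ and $\rho(t)$ with $t\le T_N$ are uniformly $o(1)$ in probability. So are $\Delta(t)$ and $S(t)$ for $t\le t_0$, by Lemma 2. Consider also the events
$$|\Delta(t_0)|\ge\frac{\lambda_1^{t_0}}{\sqrt N},\qquad\sum_{t\ge t_0}\lambda_1^{-t-1}\|\rho(t)\|_1\le\frac1{2\sqrt N}.$$
The Gaussian $W(t_0)$ has standard deviation at least $\lambda^{t_0}/C$, so the first event fails with limiting probability at most $C(\lambda_1/\lambda)^{t_0}$. By Markov's inequality, the second fails with probability at most $C(\sqrt\Lambda/\lambda_1)^{t_0}$. These constants do not depend on $t_0$.

When all these estimates hold, induction gives
$$|S(t)|\le\Delta_0,\qquad\operatorname{sign}(\Delta(t_0))\,\Delta(t)\ge\frac{\lambda_1^t}{2\sqrt N}$$
for $t_0\le t\le T_N$, up to and including the first bin in which $|\Delta|>\Delta_0$. That bin occurs by $T_N$, when the right-hand side is at least $1/2$. Until then,
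$$\frac{\nu_U-\nu_D}{\nu_U+\nu_D}=\frac{\Delta}{2(u^*+S)}+o(1).$$
Take $\phi_0=\Delta_0/(2u^*+2\Delta_0)$. For $\phi<\phi_0$, the decision is then made after $t_0$ and by $T_N$, and it equals $\operatorname{sign}\Delta(t_0)$.

Now $\operatorname{sign}\Delta(t_0)$ is a readout of fixed duration. By Theorem 1 and Eq. 10, its mean given $G$ converges in probability to $\mathbb E\operatorname{sign}W(t_0)$. As $t_0\to\infty$, the variable $W(t_0)/\lambda^{t_0-1}$ converges to a Gaussian with mean $\gamma_0s/(\lambda-1)$ and a positive variance independent of $s$. Letting first $N$ and then $t_0$ tend to infinity proves the theorem. ∎

**Proof of Theorem 4**

The first statement follows from Eq. 1. For the second, estimate each neuron's multiset of sources by maximum likelihood.

Fix a neuron and a wrong candidate multiset. Some neuron $j$ has different multiplicities in the true and candidate multisets. In every bin, with conditional probability at least $\delta^{2K}$, neuron $j$ spikes while all other members of the two multisets are silent. The true and candidate spike probabilities in the next bin then differ by at least $1/C$.

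Let $Q(t)$ be the square root of the likelihood ratio, candidate over true, after $t$ bins. It is a supermartingale, and $Q(t)\ge\sqrt\delta\,Q(t-1)$. After a bin of the kind just described, its conditional mean falls by a factor of at most $1-1/C$. Hence $\mathbb E_GQ(t+2)\le(1-1/C)\,\mathbb E_GQ(t)$, with a larger $C$. By Markov's inequality, the candidate is at least as likely as the truth with probability at most $Ce^{-T/C}$. There are at most $N^{K+1}$ pairs of a neuron and a candidate. For $T\ge C_2\log N$ with $C_2$ large, the whole wiring is therefore recovered with probability tending to one, uniformly in $G$.

The readout lists the estimated out-degrees of $U$ and of $D$ in corresponding orders, and chooses the lexicographically larger list. It returns $0$ if the estimate is not unique or the lists agree. This rule is antisymmetric. The true out-degree lists of types $(U,1)$ and $(D,1)$ are independent uniform multinomial vectors with $nK$ trials in $n$ cells, so they agree with probability tending to zero. Thus $|\beta|\to1$ in probability. ∎
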